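# The checkerboard effect in Poisson–Gaussian deconvolution: a small-deviation law for an arbitrary periodic blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2008, Benvenuto *et al* conjectured that the maximum likelihood (ML) reconstructions of images corrupted by Poisson and Gaussian noise show the checkerboard effect: they vanish in most pixels and are large in the others. In this paper we determine the size of the effect, up to constant factors, for periodic convolution with any point spread function (PSF). We assume that the read-out noise is at least one electron, that the pixel variances are comparable and exceed a constant times the logarithm of the number of pixels, and that the object is bounded below by a fixed fraction of its mean. The number of non-zero pixels of the sparsest ML solution is then governed by the probability that blurred white noise is uniformly small. The constants do not depend on the PSF, the size of the image or the number of photons. The upper bound also holds for arbitrary imaging matrices and objects satisfying the same noise conditions. We deduce a necessary and sufficient condition for the effect at bounded signal-to-noise ratio, and explicit laws for isotropic PSFs. For a separable PSF, the count is governed by Talagrand's small-ball theorem for the Brownian sheet.

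## 1. Introduction

Unregularized maximum likelihood (ML) reconstructions of diffuse objects tend to look like fields of stars. For Poisson data this is known as the checkerboard, or night-sky, effect [14]. We ask how many stars there are.

We use the model of a charge-coupled-device camera given in [20], in the notation of [3]. The object is $x=\{x_j\}_{j\in R}$, the image is $y=\{y_i\}_{i\in S}$, and $N=\operatorname{card}S\ge2$. The imaging matrix satisfies

$$H_{i,j}\ge0,\qquad h_j=\sum_{i\in S}H_{i,j}>0. \tag{1}$$

Let $x^\dagger\ge0$ be the true object, $b\ge0$ the known background and $s^\dagger=Hx^\dagger+b$. The $y_i$ are independent. Each is the sum of a Poisson variable with mean $s_i^\dagger$ and an independent centred Gaussian variable with variance $\sigma^2$, the read-out noise. The ML solutions $x^*$ are the non-negative minimizers of

$$J(x)=\sum_{i\in S}\{(Hx+b)_i-\ln p((Hx+b)_i;y_i)\},\qquad p(s;t)=\sum_{n=0}^{\infty}\frac{s^n}{n!}\exp\Big[-\frac{(n-t)^2}{2\sigma^2}\Big]. \tag{2}$$

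We denote by $\nu=\nu(y)$ the least number of non-zero components of an ML solution. If $H$ is injective, the solution is unique and $\nu$ is the size of its support.

Benvenuto *et al* [3] proved that $J$ is convex and has minimizers. At the end of their section 2 they conjectured, with numerical support, that the minimizers show the checkerboard effect.

Earlier results concern other noise models. For Poisson data that cannot be fitted exactly, Byrne [5] obtains $\nu\le N-1$ under a rank condition, which says little when $H$ is square. Pouchol and Verdier [17] give conditions under which the solutions in the continuum have a singular part. Quantitative results exist for special kernels. Monotone estimators have a number of jumps of the order of the cube root of the sample size [7, 12]. For Gaussian mixtures, polylogarithmic upper bounds on the number of atoms are proved in [8, 16]. Jiang [10] bounds this number by an effective dimension, after a random reweighting of the likelihood. We know of no two-sided result for a general PSF in terms of the blur alone, for any of these noise models.

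We prove such a result under the assumptions listed in the abstract. Counting active components by Gaussian integration by parts is an idea from shape-restricted and sparse regression [2, 12]. The read-out noise, which makes the data continuous, allows us to apply it to the exact likelihood (2). The main new step identifies the resulting count with a doubling exponent of a small-deviation probability. A classical relation of a similar kind, between small deviations and metric entropy, is due to Kuelbs and Li [11].

Section 2 states the theorem. Section 3 contains the Gaussian geometry and section 4 the proof. Section 5 evaluates the law for several classes of PSFs, and section 6 discusses its limits. Two estimates concerning the series $p$ are proved in the appendix.

## 2. The number of non-zero pixels of the ML solutions

Let $e$ be a standard Gaussian vector in $\mathbb R^S$, and let $B$ be the normalized back-projection, $(Bv)_j=h_j^{-1}\sum_iH_{i,j}v_i$. For $\tau>0$ we set

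$$\Pi(\tau)=\mathbb P(\|Be\|_\infty\le\tau),\qquad D(\tau)=\ln\frac{\Pi(2\tau)}{\Pi(\tau)}. \tag{3}$$

These functions depend only on $H$. The smallest pixel variance and the signal-to-noise ratio per pixel are

$$V=\min_i(s_i^\dagger+\sigma^2),\qquad \rho=\frac1{N\sqrt V}\sum_jh_jx_j^\dagger .$$

The quantity that counts the stars is

$$M=M(\rho)=1+\inf_{\tau>0}\{N\tau(\rho+\tau)+D(\tau)\}. \tag{4}$$

We say that $H$ is *of convolution type* if $R=(\mathbb Z/L\mathbb Z)^d$, $S$ consists of $l\ge1$ copies of $R$, and $Hx=(K_1*x,\dots,K_l*x)$, where each PSF is non-negative with sum 1. This covers single-image and multiple-image deconvolution. No regularity of the PSFs is required. A bar over a vector denotes the mean of its components.

**Theorem 1.** *For every $\kappa\ge1$ there are constants $A,c,C>0$, depending only on $\kappa$, with the following property. Assume that*

$$\sigma\ge1,\qquad V\ge A\ln N,\qquad \max_i(s_i^\dagger+\sigma^2)\le\kappa V. \tag{5}$$

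*(i) For every $H$ satisfying (1), we have $\mathbb E\nu\le CM$. With probability at least $1-C/M$,*

$$\nu\le CM,\qquad \Big|\sum_jh_j(x_j^*-x_j^\dagger)\Big|\le C\sqrt{NVM}. \tag{6}$$

*(ii) If $H$ is of convolution type and $x_j^\dagger\ge\bar x^\dagger/\kappa$ for all $j$, then $1+\mathbb E\nu\ge cM$, and $\nu\ge cM$ with probability at least $1-C/M$.*

**Remark.** Consider a single image in case (ii), with $1\ll M\ll N\min(1,\rho^2)$. Although the object is positive everywhere, with high probability the solution vanishes outside a fraction of order $M/N$ of the pixels. By (6) it has nearly the correct flux, so its non-zero values have an average of order $(N/M)\bar x^\dagger$. These are the two parts of the conjecture of [3]. If $\sigma^2\ge A\ln N$, condition (5) allows arbitrarily faint objects and zero background.

Below, $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The constants are absolute in section 3 and in the appendix, and may depend on $\kappa$ in section 4. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is a vector of ones.

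## 3. Small deviations and distances from convex sets

Let $\gamma$ be the standard Gaussian measure on a Euclidean space of dimension $n$, and let $e$ have law $\gamma$. For a closed convex set $\mathcal K$ with $0$ in its interior, let $Z$ have law $\gamma$ conditioned on $\mathcal K$, and put $\delta(\mathcal K)=n-\mathbb E|Z|^2$. A change of variables gives

$$t\frac{\mathrm d}{\mathrm dt}\ln\gamma(t\mathcal K)=\delta(t\mathcal K). \tag{7}$$

We call $\mathcal K$ *centred* if $\mathbb EZ=0$. Besides the Gaussian Poincaré and concentration inequalities, we use two published results.

- Caffarelli [6]: $Z$ has the law of $\Theta(e)$, where $\Theta$ is the gradient of a convex function and is 1-Lipschitz.
- Hargé [9]: if $\mathcal K$ is centred, then $\mathbb Ef(Z)\le\mathbb Ef(e)$ for every convex $f$.

Part (c) of the next lemma and its proof follow Milman and Pajor [13].

**Lemma 1.** *Let $\mathcal K$ be centred.*

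*(a) There is a 1-Lipschitz map $\alpha$ such that $e-\alpha(e)\in\mathcal K$, $\mathbb E\alpha=0$ and $\mathbb E|\alpha|^2\le\delta(\mathcal K)$.*

*(b) If $\mathcal K$ is a polytope, then $\delta(\mathcal K)\le5\,\mathbb E\operatorname{dist}^2(e,\mathcal K/5)$.*

*(c) $\gamma(\mathcal K)^2\le\gamma(\sqrt2\,\mathcal K)\,\gamma(\sqrt2\,(\mathcal K\cap-\mathcal K))$.*

**Proof.** (a) Take $\alpha(e)=e-\Theta(e)$, which is 1-Lipschitz because $0\le\nabla\Theta\le I$. The Poincaré inequality and integration by parts give

$$\mathbb E|\Theta|^2\le\mathbb E\operatorname{tr}[(\nabla\Theta)^2]\le\mathbb E\operatorname{div}\Theta=\mathbb E\langle e,\Theta\rangle .$$

Hence $\mathbb E|\alpha|^2=n-2\mathbb E\langle e,\Theta\rangle+\mathbb E|\Theta|^2\le n-\mathbb E|\Theta|^2=\delta(\mathcal K)$.

(b) Let $\pi$ be the nearest-point projection onto $\mathcal K/2$, and put

$$f(v)=\tfrac12|v-\pi(v)|^2,\qquad G(v)=\mathbb E\nabla f(v+e)=v-\mathbb E\pi(v+e).$$

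We have $v-G(v)\in\mathcal K/2$. Therefore $\langle G(v),\mathbf n\rangle\ge\frac12\langle v,\mathbf n\rangle$ when $v$ lies on a facet of $\mathcal K$ with outer normal $\mathbf n$. The divergence theorem on $\mathcal K$, for the field $G(v)-v/2$ multiplied by the Gaussian density, yields

$$\tfrac12\delta(\mathcal K)\le\mathbb E\operatorname{div}G(Z)-\mathbb E\langle Z,G(Z)\rangle .$$

Since $f$ is convex, $G$ is monotone. Since $\mathbb EZ=0$, it follows that $\mathbb E\langle Z,G(Z)\rangle=\mathbb E\langle Z,G(Z)-G(0)\rangle\ge0$. Integration by parts and convexity give

$$\operatorname{div}G(v)=\mathbb E\langle e,\nabla f(v+e)\rangle\le\mathbb E[f(v+2e)-f(v+e)]\le\mathbb Ef(v+2e).$$

The last expression is convex in $v$, so Hargé's inequality gives $\delta(\mathcal K)\le2\mathbb Ef(\sqrt5\,e)$. The claim follows because $2\sqrt5<5$.

(c) Let $Z'$ be an independent copy of $Z$. The vector $U=(Z+Z')/\sqrt2$ has mean zero. Its density with respect to $\gamma$ is $\psi/\gamma(\mathcal K)^2$, where

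$$\psi(u)=\gamma\{v:\ u+v\in\sqrt2\,\mathcal K,\ u-v\in\sqrt2\,\mathcal K\}.$$

This function vanishes outside $\sqrt2\,\mathcal K$ and is log-concave by Prékopa's theorem. Two applications of Jensen's inequality give

$$\ln\psi(0)\ge\mathbb E\ln\psi(U)\ge-\ln\mathbb E\frac1{\psi(U)}\ge\ln\frac{\gamma(\mathcal K)^2}{\gamma(\sqrt2\,\mathcal K)}.\qquad\square$$

We apply the lemma to the symmetric sets $\mathcal K_\tau=\{v\in\mathbb R^S:\|Bv\|_\infty\le\tau\}$. Equation (7) shows that $D\le N\ln2$, so $M\le N+1$. It also provides $t\in[\tau,2\tau]$ with $\delta(\mathcal K_t)=D(\tau)/\ln2$. Hence there is a 1-Lipschitz map $\alpha$ with

$$\|B(e-\alpha)\|_\infty\le2\tau,\qquad\mathbb E\alpha=0,\qquad\mathbb E|\alpha|^2\le D(\tau)/\ln2. \tag{8}$$

The set $\mathcal K_\tau$ is the product of $\ker H^T$ and a polytope in the range of $H$. Part (b) and equation (7) therefore give

$$D(t)\le C\,\mathbb E\operatorname{dist}^2(e,\mathcal K_{t/5}). \tag{9}$$

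The non-negativity constraint is one-sided, whereas (3) is two-sided. The next proposition uses translation invariance to pass from one to the other.

For $\rho\ge0$, let $u=u(e)$ be the projection of $e$ onto the convex set $\{Hx:x\ge-\rho\mathbf 1\}$, and put

$$\Lambda=\langle e,u\rangle-\tfrac12|u|^2,\qquad m=\mathbb E\Lambda .$$

The set contains $0$, and $\nabla\Lambda=u$. Thus

$$|u|^2\le\langle e,u\rangle\le2\Lambda,\qquad\operatorname{Var}\Lambda\le\mathbb E|u|^2\le2m. \tag{10}$$

**Proposition 1.** *If $H$ is of convolution type, then $M(\rho)\le C(1+m)$.*

**Proof.** The range of $H$ is the orthogonal sum of $\mathbb R\mathbf 1$ and $E_0=\{Hx:\bar x=0\}$. Write $v_0$ for the orthogonal projection of $v$ onto $E_0$. Then $Bv=Bv_0+\bar v\mathbf 1$, the vector $Bv_0$ has mean zero, and $B$ is injective on $E_0$. If $E_0=\{0\}$, then $D\le\ln2$ and there is nothing to prove. Otherwise

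$$\mathcal P=\{v\in E_0:Bv\le\mathbf 1\}$$

is a polytope in $E_0$. It is invariant under translations of the pixel grid, and $0$ is the only invariant vector of $E_0$. Hence every dilate of $\mathcal P$ is centred.

Put $\beta=e-u$ and $t=-\bar\beta$. The optimality conditions for $u$ are $B\beta\le0$ and $\langle\beta,u+\rho\mathbf 1\rangle=0$. They imply

$$t\ge0,\qquad\beta_0\in t\mathcal P,\qquad N\rho t=\langle\beta,u\rangle\le\Lambda .$$

Moreover $\mathbb Et=\mathbb E\bar u$, so $N(\mathbb Et)^2\le2m$. If we define $\tau>0$ by $N\tau(\rho+\tau)=3m+1$, then $\mathbb Et\le\tau$.

By Markov's inequality, with probability at least $1/2$ we have both $t\le4\tau$ and $|u|^2\le8m$. On this event $\operatorname{dist}(e_0,4\tau\mathcal P)\le\sqrt{8m}$. This distance has variance at most 1, so its second moment is at most $C(1+m)$. Lemma 1(b) now gives $\delta(r'\mathcal P)\le C(1+m)$ for all $r'\ge r:=20\tau$.

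Let $\gamma$ be the Gaussian measure of $E_0$, and put

$$\Pi_0(r)=\mathbb P(\|Be_0\|_\infty\le r)=\gamma(r(\mathcal P\cap-\mathcal P)).$$

By lemma 1(c) and equation (7),

$$\Pi_0(2r)\ge\frac{\gamma(r\mathcal P)^2}{\gamma(2r\mathcal P)}\ge\exp[-C(1+m)]\,\gamma(16r\mathcal P)\ge\exp[-C(1+m)]\,\Pi_0(16r).$$

Finally, $\bar e$ is the mean of $Be$ and is independent of $e_0$. Therefore

$$\Pi(4r)\ge\Pi_0(2r)\,\mathbb P(|\bar e|\le2r),\qquad\Pi(8r)\le\Pi_0(16r)\,\mathbb P(|\bar e|\le8r).$$

It follows that $D(80\tau)\le C(1+m)+\ln4$. We conclude by inserting $80\tau$ into (4). $\square$

## 4. The proof of the theorem

### 4.1. Derivatives of the ML image

Let $g=\partial_sp/p$. This is the quotient $q/p$ appearing in the iterative algorithm of [3, 20]. The following two lemmas are proved in the appendix. The first is a quantitative form of lemma 2 of [3].

**Lemma 2.** *If $\sigma\ge1$, $s\ge0$ and $t\in\mathbb R$, there is $\chi=\chi(s,t)\in[1/2,2]$ such that*

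$$\partial_t\ln g=\frac1{\sigma^2+\chi sg},\qquad\partial_s\ln g=-\frac{\chi g}{\sigma^2+\chi sg}. \tag{11}$$

Let $\varphi$ be the standard Gaussian density. Let $Y_s$ be the increasing map that transforms a standard Gaussian variable into a pixel value with mean $s$.

**Lemma 3.** *There is $c_0>0$ such that, if $\sigma\ge1$, $V_s=s+\sigma^2$ and $1+|v|\le c_0\sqrt{V_s}$, then*

$$Y_s'(v)\asymp\sqrt{V_s},\qquad|\ln g(s;Y_s(v))|\le C\frac{1+|v|}{\sqrt{V_s}},\qquad\Big|\int_v^\infty[g(s;Y_s(v'))-1]\varphi(v')\,\mathrm dv'\Big|\le C\frac{\varphi(v)}{\sqrt{V_s}}.$$

By (11), $g$ increases with $t$, and decreases strictly to $0$ as $s\to\infty$. Thus $J$ is a strictly convex and coercive function of $Hx+b$, locally uniformly in $y$. The image $s^*(y)=Hx^*+b$ is therefore unique and locally bounded. With $g^*_i=g(s_i^*;y_i)$, it satisfies

$$\langle g^*-\mathbf 1,\ s^*-Hx-b\rangle\ge0\qquad\text{for all }x\ge0. \tag{12}$$

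**Lemma 4.** *The map $s^*$ is locally Lipschitz. For almost every $y$ there is an orthogonal projection $P$ of rank $\nu(y)$ such that*

$$\frac{\partial s_i^*}{\partial y_k}=\frac{P_{i,k}}{\sqrt{a_ia_k}}\,\partial_tg(s_k^*;y_k),\qquad a_i=-\partial_sg(s_i^*;y_i). \tag{13}$$

*If some components of $y$ are fixed, the same holds for the derivatives in the remaining components, for almost all their values.*

**Proof.** Add the inequalities (12) for two data vectors, each tested at the solution of the other. Since $\partial_sg$ is negative and bounded away from zero on compact sets, this gives the Lipschitz property.

The columns of $H$ in the support of a sparsest solution are linearly independent, by Carathéodory's theorem. Their span $E$ has dimension $\nu$, and

$$s^*-b\in E,\qquad g^*-\mathbf 1\in E^\perp .$$

There are finitely many such spaces, and a Lipschitz function has zero derivative almost everywhere on its zero set. We may therefore differentiate both relations almost everywhere, in whichever components are free. With componentwise products, we get $\mathrm ds^*\in E$ and $\partial_tg\,\mathrm dy-a\,\mathrm ds^*\in E^\perp$. This is (13), with $P$ the projection onto $\sqrt a\,E$. $\square$

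**Lemma 5.** *Let $F:\mathbb R^S\to\mathbb R^S$ be Lipschitz, and assume that almost everywhere*

$$\sum_k|\partial_kF_i\,\partial_iF_k|\le C\,\partial_iF_i,\qquad i\in S. \tag{14}$$

*Let $\zeta_i=\zeta_i(e_i)$ be Lipschitz functions with $\mathbb E\zeta_i=0$ and $\zeta_i'\asymp1$. Then*

$$\langle\zeta,F(e)\rangle=\sum_i\omega_i\,\partial_iF_i+\Delta,\qquad\omega_i\asymp1,\qquad\mathbb E\Delta^2\le C\,\mathbb E(|F|^2+\operatorname{div}F).$$

*If $\zeta=e$, then $\omega_i=1$.*

**Proof.** The function

$$\omega_i(v)=\int_0^1\mathbb E\,\zeta_i'\big(rv+\sqrt{1-r^2}\,e_i\big)\,\mathrm dr$$

is the usual solution of Stein's equation $v\omega_i-\omega_i'=\zeta_i$. It satisfies $\omega_i\asymp1$ and $|\omega_i'|\le C$. For the field $G_i=\omega_i(e_i)F_i$ we then have $\Delta=\langle e,G\rangle-\operatorname{div}G$. The second-order Stein identity [2], valid when $G$ and $\nabla G$ are square integrable, states that

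$$\mathbb E\Delta^2=\mathbb E|G|^2+\mathbb E\sum_{i,k}\partial_kG_i\,\partial_iG_k .$$

The bound follows from (14). $\square$

### 4.2. Truncation

We generate the data as $y_i=Y_{s_i^\dagger}(e_i)$. Put $\ell=6\sqrt{\ln N}$ and $\lambda=\Gamma\ell$. We first choose $\Gamma\ge2$ large in terms of $\kappa$, and then $A$ large in terms of $\Gamma$ and $\kappa$. The constants in (15)–(20) do not depend on $\Gamma$.

Let $\tilde e_i$ be $e_i$ clipped to $[-\ell,\ell]$, and let $\tilde y$ be the corresponding data. Then $\mathbb P(e\ne\tilde e)\le2N^{-17}$. Define

$$\xi_i=\sqrt V\,[g(s_i^\dagger;\tilde y_i)-1],\qquad z=\frac{s^*(\tilde y)-s^\dagger}{\sqrt V}.$$

Let $F_i$ be $z_i$ clipped to $[-\lambda,\lambda]$, and put

$$W=\langle\xi,z\rangle,\qquad\Psi=\langle F,z\rangle=|F|^2+\lambda\|z-F\|_1 .$$

All these quantities are bounded Lipschitz functions of $e$.

By lemma 3, $|\ln g(s_i^\dagger;\tilde y_i)|\le1/2$. Let $s\ge0$ move away from $s_i^\dagger$ by at most $\lambda\sqrt V\le V/2$. As long as $|\ln g|\le1$, equation (11) gives $|\partial_s\ln g|\le C/V$. The total change of $\ln g$ is therefore at most $C\lambda/\sqrt V<1/2$. Consequently

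$$-\partial_sg(s;\tilde y_i)\asymp\partial_tg(s;\tilde y_i)\asymp\frac1V\qquad\text{if } s\ge0,\ |s-s_i^\dagger|\le\lambda\sqrt V. \tag{15}$$

Together with lemma 3, this shows that $|\xi_i|\le C\ell$, that $\xi_i'\asymp1$ on $(-\ell,\ell)$, and that $|\mathbb E\xi_i|\le CN^{-18}$. Hence

$$\zeta_i=\xi_i-\mathbb E\xi_i+e_i-\tilde e_i$$

satisfies the assumptions of lemma 5, and $\mathbb E(\zeta_i-\xi_i)^2\le CN^{-18}$.

Call a pixel $i$ *regular* if $|e_i|<\ell$ and $|z_i|<\lambda$. Almost everywhere, $\partial_kF_i\,\partial_iF_k=0$ unless both $i$ and $k$ are regular. If they are, then (13), (15) and lemma 3 show that $\partial_kF_i$ equals $P_{i,k}$ times a factor between $c$ and $C$. Since $\sum_kP_{i,k}^2=P_{i,i}\le1$, the field $F$ satisfies (14). Moreover, $\operatorname{tr}P=\nu(\tilde y)$, and at most $\Psi$ pixels have $|z_i|\ge\lambda$. Therefore

$$c\operatorname{div}F\le\nu\le C\operatorname{div}F+\Psi\qquad\text{on }\{e=\tilde e\}. \tag{16}$$

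Next, (12) with $x=x^\dagger$, the monotonicity of $g$ and (15) give

$$W\ge\sum_i[g(s_i^\dagger;\tilde y_i)-g(s_i^*;\tilde y_i)](s_i^*-s_i^\dagger)\ge c\Psi ,$$

where $s^*=s^*(\tilde y)$. On the other hand, $|\langle\xi,z-F\rangle|\le C\Psi/\Gamma$. For $\Gamma$ large we conclude that

$$c\Psi\le W\le2\langle\xi,F\rangle. \tag{17}$$

### 4.3. The upper bound

Choose $\tau$ with $N\tau(\rho+\tau)+D(\tau)\le M$. Since $M\le N+1$, we have $\tau\le2$. Take $\alpha$ from (8) and put $\alpha'=\alpha+2\tau\mathbf 1$. Then $\mathbb E|\alpha'|^2\le CM$. Since $B\mathbf 1=\mathbf 1$, every component of $B(e-\alpha')$ lies in $[-4\tau,0]$.

We can write $z=H(x-x^\dagger)/\sqrt V$ with $x\ge0$. Therefore

$$\langle e-\alpha',z\rangle=\frac1{\sqrt V}\sum_jh_j\,[B(e-\alpha')]_j\,(x_j-x_j^\dagger)\le4N\tau\rho\le4M. \tag{18}$$

Let $\mathcal G$ be the event that $e=\tilde e$ and $\|\alpha\|_\infty\le\ell$. Each $\alpha_i$ is 1-Lipschitz with mean zero, so $\mathbb P(\mathcal G^c)\le4N^{-17}$. We collect the truncation errors in

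$$\varepsilon=\lambda\|\zeta-\xi\|_1+\lambda\|e\|_1\,1_{\mathcal G^c}.$$

On $\mathcal G$ we have $\|e-\alpha'\|_\infty\le C\ell$. Hence (18) gives, everywhere,

$$\langle e,F\rangle\le4M+C\Psi/\Gamma+|\alpha'|\sqrt\Psi+\varepsilon. \tag{19}$$

We now apply lemma 5 twice, with $\zeta$ and with $e$. Using (17), we obtain

$$c\Psi\le W\le C\operatorname{div}F+2|\Delta_1|+2\varepsilon,\qquad\operatorname{div}F\le\langle e,F\rangle+|\Delta_2|. \tag{20}$$

Put $\Xi=\Psi+\operatorname{div}F$, so that $\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le C\,\mathbb E\Xi<\infty$. Insert (19) into (20), and fix $\Gamma$ so large that the term in $\Psi/\Gamma$ is absorbed on the left. The term $|\alpha'|\sqrt\Psi$ is absorbed by Young's inequality. The result is

$$\Xi\le C\,(M+|\alpha'|^2+|\Delta_1|+|\Delta_2|+\varepsilon),\qquad\mathbb E\varepsilon^2\le C. \tag{21}$$

Taking expectations gives $\mathbb E\Xi\le CM+C\sqrt{\mathbb E\Xi}$. Thus

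$$\mathbb E\Xi\le CM,\qquad\mathbb E\Delta_1^2+\mathbb E\Delta_2^2\le CM. \tag{22}$$

Since $\operatorname{Var}|\alpha'|\le1$, Chebyshev's inequality and (21) give $\mathbb P(\Xi>CM)\le C/M$.

The two bounds for $\nu$ now follow from (16) and from $\nu\le N$. On $\{e=\tilde e\}$, the flux error in (6) equals $\sqrt V\,|\sum_iz_i|$, and $\|z\|_1\le\sqrt{N\Psi}+\Psi$. This proves part (i).

### 4.4. The lower bound

Here $\rho=\bar x^\dagger/\sqrt V$. Let $u$, $\Lambda$ and $m$ be defined as in section 3, with $\rho/\kappa$ in place of $\rho$. We may assume that $M$ exceeds a large constant. Since $M(\rho)\le\kappa M(\rho/\kappa)$, proposition 1 gives $m\ge cM$.

The Jacobian of $u$ is symmetric and lies between $0$ and $I$, so $u$ satisfies (14). By (10) and integration by parts, $\mathbb E(|u|^2+\operatorname{div}u)\le4m$. Apply Chebyshev's inequality to $\Lambda$, and to the remainders in lemma 5 for $\langle e,u\rangle$ and $\langle\zeta,u\rangle$. Outside an event of probability $C/M$ we obtain, in turn,

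$$\tfrac12m\le\Lambda\le2m,\qquad|u|^2\le4m,\qquad\operatorname{div}u\ge\tfrac14m,\qquad\langle\zeta,u\rangle\ge cm .$$

The vector $\mathbb Eu$ is translation invariant and lies in the range of $H$, so it is constant. Its components are at most 1 in modulus, because $|u|\le|e|$. By concentration we may therefore also assume that $\|u\|_\infty\le1+\ell\le\lambda$ and $e=\tilde e$. Then $\langle\xi,u\rangle\ge cm$ as well.

For $0<\eta\le1$, the vector $s^\dagger+\eta\sqrt V\,u$ has the form $Hx+b$ with $x\ge0$, because $x^\dagger_j\ge\sqrt V\rho/\kappa$. The convexity of $J$, followed by Taylor's formula and (15), gives

$$W\ge J(x^\dagger)-J(x^*)\ge J(x^\dagger)-J(x)\ge\eta\langle\xi,u\rangle-C\eta^2|u|^2 .$$

For a small constant $\eta$ we get $W\ge cm\ge cM$. By (21) and (22), the term $2|\Delta_1|+2\varepsilon$ in (20) is less than half of this lower bound, outside an event of probability $C/M$. Hence $\operatorname{div}F\ge cM$, and (16) gives $\nu\ge cM$. The bound in expectation follows, and theorem 1 is proved. $\square$

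## 5. Application to image deconvolution

We now evaluate $M$ for a single image, so that $Hx=K*x$ and $N=L^d$. Under the assumptions of theorem 1(ii), each result below is also a statement about $\nu$.

We use two consequences of (8) and (9). First, $D(t)\le CD(\tau)$ whenever $t\ge10\tau$. Therefore

$$M\ge c\min\{N\rho t,\ D(t)\}\qquad\text{for every }t>0. \tag{23}$$

Second, let $Q$ be an orthogonal projection of corank $k$. We apply lemma 1(a) inside its range, as in (8), and add $\mathbb E|e-Qe|^2=k$ to the squared distance. Then (9) gives

$$D(10\tau)\le C\{k-\ln\mathbb P(\|BQe\|_\infty\le\tau)\}. \tag{24}$$

As in discrepancy theory [18], we estimate the last probability by Šidák's inequality [19]: for centred jointly Gaussian variables, $\mathbb P(|X_i|\le t_i\ \text{for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.

### 5.1. Bounds in terms of the transfer function

Let $1=\mu_1\ge\dots\ge\mu_N$ be the values of the modulation transfer function $|\hat K|$. Put $T_k=\sum_{i>k}\mu_i^2$ and $T_k^*=T_k\ln(2N/k)$.

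**Proposition 2.** *For every PSF, with absolute constants,*

$$c\min_{1\le k\le N}\{k+\rho\sqrt{NT_k}+T_k\}\le M\le C\min_{1\le k\le N}\{k+\rho\sqrt{NT_k^*}+T_k^*\}. \tag{25}$$

*In particular, along any sequence of problems with bounded $\rho$, we have $M/N\to0$ if and only if $\sum_iK_i^2\to0$.*

**Proof.** Choose $\tau$ with $N\tau(\rho+\tau)+D(\tau)\le M$, and $t\in[\tau,2\tau]$ with $\delta(\mathcal K_t)\le M/\ln2$. Let $Z$ be Gaussian conditioned on $\mathcal K_t$. Let $v_i$ be the variances of its coordinates in the real Fourier basis, which diagonalizes $HH^T$. Hargé's inequality gives $v_i\le1$, and

$$\sum_i(1-v_i)=\delta(\mathcal K_t),\qquad\sum_i\mu_i^2v_i=\mathbb E|BZ|^2\le Nt^2 .$$

For $k=\min\{N,\lceil M/\ln2\rceil\}$ we therefore have $\sum_i\mu_i^2(1-v_i)\le\sum_{i\le k}\mu_i^2$. Hence $T_k\le Nt^2$, which proves the lower bound.

For the upper bound, let $Q$ remove the first $k$ basis vectors. Each component of $BQe$ has variance at most $2T_k/N$. Its modulus exceeds $\tau=(8T_k^*/N)^{1/2}$ with probability at most $k/(2N)$. By Šidák's inequality and (24), $D(10\tau)\le Ck$. If $T_k=0$, this holds for every $\tau>0$.

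Finally, $k+T_k\ge T_0=N|K|^2$. Taking $k=\lceil N|K|^2\rceil$ on the right of (25), we obtain

$$c|K|^2\le M/N\le C(\rho\vartheta+\vartheta^2),\qquad\vartheta^2=|K|^2\ln(2/|K|^2).\qquad\square$$

Thus, at bounded signal-to-noise ratio, the effect occurs exactly when the noise-equivalent area $1/\sum_iK_i^2$ of the PSF is large.

### 5.2. Isotropic PSFs

We take the frequencies $\omega$ in $(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$, and let $w\in[1,L]$ be the width of the PSF in pixels.

**Proposition 3.** *Assume that $|\hat K(\omega)|\asymp\psi(w|\omega|)$. Then*

$$\frac MN\asymp\begin{cases}\min\{1,\ w^{-d}(2+w^d\rho^2)^{d/(2a+d)}\},&\text{if }\psi(r)=(1+r)^{-a},\ a>d/2,\\[2pt]\min\{1,\ w^{-d}[\ln(2+w^d\rho^2)]^{d/a}\},&\text{if }\psi(r)=\exp(-r^a),\ a>0.\end{cases}$$

*The constants depend only on $a$, $d$ and the constants in the assumption.*

**Proof.** Let $r_*$ be the least $r\ge1$ with $\rho w^{d/2}\psi(r)\le r^{d/2}$. In both cases the claim is that $M\asymp N\min\{1,\Omega^d\}$, where $\Omega=r_*/w$.

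Let $Q$ remove the frequencies with $|\omega|\le\Omega$; their number is at most $CN\Omega^d$. Split $BQe$ into pieces $X_j$, $j\ge0$, with frequencies $2^j\Omega<|\omega|\le2^{j+1}\Omega$. Each piece extends to a trigonometric polynomial on the continuous torus, with standard deviation at most $\sigma_j=C(2^j\Omega)^{d/2}\psi(2^jr_*)$ at every point. By Bernstein's inequality, its uniform norm is at most twice its largest modulus on a fixed set of at most $C2^{jd}N\Omega^d$ points.

At these points we apply Šidák's inequality with thresholds $C\sqrt{j+1}\,\sigma_j$. Each threshold is exceeded with probability at most $2^{-(d+1)(j+1)}$. Equation (24) gives $D(10\tau)\le CN\Omega^d$ for

$$\tau=C\sum_{j\ge0}\sqrt{j+1}\,\sigma_j\le C\Omega^{d/2}\psi(r_*).$$

Since $\tau(\rho+\tau)\le C\Omega^d$ and $M\le N+1$, the upper bound follows.

For the lower bound, put $r=\min\{r_*,w\}$. There are $k_0\asymp N(r/w)^d$ frequencies with $|\omega|\le r/w$, and $|\hat K|\ge c\psi(r)$ at each of them. So $T_k\ge ck_0\psi(r)^2$ for $k\le k_0/2$. If $r=1$, this gives $T_k\ge ck_0$. If $r>1$, then $\rho w^{d/2}\psi(r)\ge r^{d/2}$, and it gives $\rho\sqrt{NT_k}\ge ck_0$. In both cases (25) yields $M\ge ck_0$. $\square$

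For a Gaussian PSF in two dimensions, the number of non-zero pixels per PSF area thus grows only as the logarithm of the signal-to-noise ratio. For long-exposure atmospheric seeing, where $a=5/3$, it grows as the power $6/5$ of that logarithm.

### 5.3. A separable PSF

The left-hand side of (25) gives the right order in proposition 3, but it does not do so in general. Consider, for $d=2$, a linear trail along both rows and columns:

$$K=k\otimes k,\qquad k_i=\frac{2(L-i)}{L(L+1)},\quad0\le i<L. \tag{26}$$

**Proposition 4.** *For the PSF (26), let $n=N\rho^2$. There are absolute constants such that $M\asymp n^{1/3}\ln n$ for every sufficiently large $n$ and all $L\ge L_0(n)$.*

**Proof.** Realize $e$ as the normalized increments of a Brownian sheet $\mathcal W$ on $[0,1]^2$. The vector $Be$ has the same law as $K*e$. Summation by parts shows that, as $L\to\infty$, the array $\sqrt N\,K*e$ converges uniformly to $(\mathcal T\otimes\mathcal T)\mathcal W$, where

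$$\mathcal Tf(t)=2\Big\{f(t)+(1-t)f(1)-\int_0^1f\Big\}.$$

If $f(0)=0$, then $f(t)=\frac12[\mathcal Tf(t)-\mathcal Tf(0)]+t\int_0^1\mathcal Tf$. So the uniform norm of the limit lies between $\|\mathcal W\|_\infty/4$ and $36\|\mathcal W\|_\infty$.

The small-ball theorem for the Brownian sheet [1, 21] states that, for small $\epsilon$,

$$-\ln\mathbb P(\|\mathcal W\|_\infty\le\epsilon)\asymp\phi(\epsilon):=\epsilon^{-2}\ln^3(1/\epsilon).$$

Hence $-\ln\Pi(\epsilon/\sqrt N)\asymp\phi(\epsilon)$ for each small $\epsilon$ and all sufficiently large $L$.

Take $\epsilon=n^{-1/6}\ln n$ and $\tau=\epsilon/\sqrt N$. Then $N\tau^2\le1$ and $N\rho\tau=n^{1/3}\ln n\asymp\phi(\epsilon)$. The upper bound follows from $D(\tau)\le-\ln\Pi(\tau)$. For a sufficiently large absolute integer $j_0$,

$$\sum_{j=0}^{j_0-1}D(2^j\tau)=\ln\Pi(2^{j_0}\tau)-\ln\Pi(\tau)\ge c\,\phi(\epsilon).$$

The lower bound follows by applying (23) to the largest term of this sum. $\square$

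For this PSF, $\mu_i\le C\ln(2i)/i$. The left-hand side of (25) is therefore at most $Cn^{1/3}(\ln n)^{2/3}$, which is of smaller order than $M$. In three dimensions the same argument leads to the small-ball problem for the three-parameter Brownian sheet, which is closely related to the theory of irregularities of distribution [4].

## 6. Concluding remarks

Within the range of theorem 1, the checkerboard effect conjectured in [3] is described by a single function of the instrument, namely the small-deviation probability of the back-projected noise. The two-sided law applies to every non-negative PSF and to multiple images. The upper bound also covers reconstruction on a domain larger than the field of view.

We have not computed the constants $A$, $c$ and $C$. The proof does not cover pure Poisson data, or pixel variances much smaller than $\ln N$, and the constants deteriorate as the dynamic range $\kappa$ grows. The lower bound uses both translation invariance and the positivity of the object. Finally, when $H$ is not injective, the theorem concerns the sparsest ML solution, and an iterative method may select a different one.

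## Appendix

We put $\theta=\sigma^{-2}\le1$. A shift of the summation index in (2) gives $\partial_sp(s;t)=p(s;t-1)$.

**Proof of lemma 2.** Let $s>0$. The terms of the series $p(s;t)$, divided by their sum, form a probability law for $n$. Let $m(t)=sg$, $v(t)$ and $\kappa_3(t)$ be its mean, variance and third cumulant. Differentiation gives

$$\partial_t\ln p=\theta(m-t),\qquad m'=\theta v,\qquad v'=\theta\kappa_3,\qquad s\,\partial_sm=v .$$

By a theorem of Laguerre (see [15]), for $0<q<1$ the entire function $\sum_nq^{n^2}z^n/n!$ has only real negative zeros. It has order zero, so it is the product of its linear factors. Consequently the law of $n$ is that of a sum of independent Bernoulli variables, and $|\kappa_3|\le v$. Thus $|(\ln v)'|\le1$, and

$$\chi:=\frac1{v(t)}\int_{t-1}^tv\ \in[1/2,2].$$

We compute $\partial_t\ln g$ in two ways. From $g=m/s$ it equals $\theta v/m$. From $g=p(s;t-1)/p(s;t)$ it equals $\theta[1-m(t)+m(t-1)]=\theta(1-\theta\chi v)$. Hence

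$$\frac vm=\frac{\sigma^2}{\sigma^2+\chi m}. \tag{A.1}$$

This proves the first identity in (11). The second follows from $s\,\partial_s\ln g=v/m-1$. The case $s=0$ follows by a limit. $\square$

**Proof of lemma 3.** Fix $s$ and write $V$ for $V_s$. Let $f$ be the density of the pixel value, so that $g(t)=f(t-1)/f(t)$. By (11), $\ln g$ is an increasing bijection of $\mathbb R$. Let $t_0$ be its zero, and let $I=[t_-,t_+]$ be the interval where $|\ln g|\le1$. On $I$ we have $(\ln g)'\asymp1/V$.

By (A.1), $0\le\theta v\le2$, so $|(\ln f)''|=\theta|\theta v-1|\le1$. For $t\in I$, the mean of $(\ln f)'$ over $[t-1,t]$ is $-\ln g(t)$, so $|(\ln f)'|\le2$ on that interval. Define $U(t)=-\int_{t-1}^t\ln f$. Then, on $I$,

$$f\asymp\exp(-U),\qquad U'=\ln g,\qquad U''\asymp1/V, \tag{A.2}$$

$$\int_t^\infty(g-1)f=\int_{-\infty}^t(1-g)f=\int_{t-1}^tf\asymp f(t). \tag{A.3}$$

By (A.3), the masses of $f$ beyond $t_+$ and $t_-$ are at most $Cf(t_+)$ and $Cf(t_-)$.

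Suppose that $0\le\ln g(t)\le1/2$, and put $r=|t-t_0|/\sqrt V$. Then $r\le C\sqrt V$ and $t_+-t\asymp V$. For $0\le t'\le t_+-t$, equation (A.2) gives

$$U(t+t')-U(t)\asymp\frac{rt'}{\sqrt V}+\frac{t'^2}V .$$

Integrating, and adding the mass beyond $t_+$, we obtain

$$\int_t^\infty f\asymp\frac{\sqrt V}{1+r}\,f(t). \tag{A.4}$$

The same estimate holds for the left tail when $-1/2\le\ln g(t)\le0$. At $t=t_0$, the two estimates show that $f(t_0)\asymp V^{-1/2}$ and that both tails have mass at least $c$.

Now write $t=Y_s(v)$ in (A.4), where $v$ again denotes the Gaussian variable of the lemma. Then $v\ge-C$, and the left-hand side equals $\int_v^\infty\varphi\asymp\varphi(v)/(1+|v|)$. Since $U(t)-U(t_0)\asymp r^2$, taking logarithms gives $1+|v|\asymp1+r$. Therefore

$$Y_s'(v)=\frac{\varphi(v)}{f(t)}\asymp\sqrt V,\qquad|\ln g(t)|\le\frac{Cr}{\sqrt V}\le C\frac{1+|v|}{\sqrt V}.$$

The left tail is treated in the same way. The third estimate of the lemma follows from (A.3), because $f(t)\asymp\varphi(v)/\sqrt V$.

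Finally, $|v|\le C$ at $t=t_0$, whereas $1+|v|\ge c\sqrt V$ at the two points where $|\ln g|=1/2$. If $c_0$ is small enough, the interval between these points contains every $v$ with $1+|v|\le c_0\sqrt V$. $\square$
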